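# The Price of Shared Randomness in Collision-Free Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who share a stochastic bandit and cannot communicate can avoid all collisions while incurring only $O(\sqrt{T\log T})$ regret. The known strategies with this guarantee rely on shared randomness. We determine whether this resource is necessary and how much of it is needed. For any fixed numbers $K>m\ge2$ of arms and players, and a shared seed that is uniform on $N$ values, the minimax regret of collision-free strategies is
$$\Theta\Big(\sqrt{T\log T}+T^{5/8}(\log T)^{3/8}N^{-1/4}\Big).$$
Without shared randomness, square-root regret is therefore impossible, even for two players and three arms. The optimal rate is then $T^{5/8}(\log T)^{3/8}$, and a deterministic strategy attains it. To recover the rate $\sqrt{T\log T}$, it is necessary and sufficient to share $\frac12\log_2(T/\log T)-O(1)$ bits. The separation comes from the cost of exploration, and it disappears under full-information feedback.

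## 1 Introduction

Radios that share a band of channels must learn which channels are good while keeping out of each other's way. Each radio observes only the channel it uses, and two radios on the same channel both lose their transmissions. The multi-player bandit is the standard model of this situation (Liu and Zhao, 2010; Anandkumar et al., 2011). Many of its best algorithms collide on purpose and use the collisions to send messages. This requires a reliable model of what a collision looks like, and it is unacceptable when interference itself must be avoided.

Bubeck and Budzinski (2020) and Bubeck, Budzinski and Sellke (2021) showed that such messages are unnecessary. Their strategies have regret $O(\sqrt{T\log T})$ and, with probability at least $1-1/T$, never collide. Each player places her own estimates in a common partition of the parameter space. Near a boundary of the partition she cannot predict the other players, so she takes a safe but costly action. The boundaries are drawn from shared randomness, which makes any fixed instance unlikely to lie near one.

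With full-information feedback, this randomness can be replaced by moving the boundaries over time. With bandit feedback, a player cannot cheaply locate a bad arm relative to a moving boundary, because every sample of that arm costs regret. To our knowledge, it has remained open whether collision-free square-root regret is possible without shared randomness, even for two players and three arms.

We address three questions. *Is shared randomness necessary for collision-free square-root regret? What is the optimal regret without it? How does the optimal regret depend on the number of shared bits?*

We answer all three for every fixed number of players and arms, including the logarithmic factors. Shared randomness is necessary. Without it, the minimax regret has order $T^{5/8}(\log T)^{3/8}$. Every four shared bits halve this rate, until it reaches $\sqrt{T\log T}$.

### 1.1 Main Contributions

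#### 1.1.1 A Collision-Free Strategy for Every Seed Length.

The players know good arms far more precisely than bad arms. Our strategy ensures that only ambiguity about good arms can trigger an expensive safe action. Very bad arms are phased out by a continuous rule, which stays collision-free even when the players disagree about which arms are bad. The remaining boundaries move deterministically through a short interval selected by the seed. Only arms that fall in this interval call for extra exploration.

#### 1.1.2 Matching Lower Bounds.

We construct a closed chain of instances such that, in every round, the players must leave a valuable arm empty on some instance of the chain. A short seed limits the number of pulls of a bad arm *for each value of the seed*. This lets the chain take long steps in the coordinates of bad arms, so the loss is concentrated on few instances. Table 1 collects the rates.

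**Table 1.** Minimax regret for fixed $K>m\ge2$.

| Requirement | Shared seed | Upper bound | Lower bound |
|---|---|---|---|
| Collision-free | None | $O(T^{5/8}\log^{3/8}T)$ | Matching |
| Collision-free | $N$ values | $O(\sqrt{T\log T}+N^{-1/4}T^{5/8}\log^{3/8}T)$ | Matching |
| Collisions allowed but undetectable | $N$ values | Same as previous row | $\Omega(\sqrt T+N^{-1/4}T^{5/8})$ |

### 1.2 Related Work

**Collision-Free Multi-Player Bandits.** Bubeck and Budzinski (2020) treat two players and three arms. They identify a topological obstruction to optimal play. In a full-information variant, they use a moving boundary and prove an $\Omega(\sqrt{T\log T})$ lower bound. Bubeck, Budzinski and Sellke (2021) obtain regret $O(mK^{11/2}\sqrt{T\log T})$ for all $m$ and $K$ with shared randomness. We borrow three of their devices: chains of compatible assignments, margins that grow with depth, and exploration by reordering the arms. Liu and Sellke (2022) characterize the achievable gap-dependent guarantees. Step 2 of our lower bound is a version of their obstruction argument, and we pad instances as they do. These earlier lower bounds hold under full information, so they cannot detect the effect studied here.

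**Communication Through Collisions.** Deliberate collisions are used by Boursier and Perchet (2019), Huang, Combes and Trinh (2022), and Pacchiano, Bartlett and Jordan (2023). Gan (2026) uses them to obtain square-root regret without shared randomness, even against an oblivious adversary. Our lower bound shows that collisions are indispensable for such a result, already with stochastic rewards.

**Shared Randomness and High-Probability Constraints.** The number of shared bits is a classical resource in communication complexity (Newman, 1991). It has also been studied in distributed testing (Acharya et al., 2020) and in replicable learning (Dixon et al., 2023), where random thresholds are a basic tool (Impagliazzo et al., 2022). A constraint enforced with probability $1-1/T$ widens the region in which a learner must hedge by a factor $\sqrt{\log T}$. This mechanism appears in Bubeck and Budzinski (2020) and, for fairness constraints, in Zhang and Wang (2026). It supplies the logarithmic factors in our lower bound.

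### 1.3 Notation and Organization

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $[x]_0^1=\min\{x^+,1\}$. The $i$-th largest coordinate of a vector $q$ is $q_{(i)}$. The symbol $\lesssim$ hides absolute constants only. For $L>0$, define
$$\Phi(L)=\max\big\{\sqrt{TL},\ T^{5/8}L^{3/8}N^{-1/4}\big\}.$$

Section 2 states the model. Section 3 presents the strategy and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the supplement.

## 2 Preliminaries

There are $m\ge2$ labeled players, $K>m$ arms with unknown means $p\in[0,1]^K$, and a known horizon $T$. In round $t$, player $X$ selects an arm $a_t^X$. A player who is alone on arm $a$ receives and observes an independent Bernoulli$(p_a)$ reward. Players who select the same arm *collide* and receive zero. What they observe in that case may be specified by any fixed rule. The regret is
$$R_T(p)=\mathbb E\sum_{t=1}^T\Big(\sum_{i=1}^m p_{(i)}-\sum_{X=1}^m p_{a_t^X}\,\mathbb I\{X\text{ is alone in round }t\}\Big).$$
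The regret of each round lies in $[0,m]$.

**Definition 1 ($N$-seed strategy).** Before play, all players observe a seed $s$ that is uniform on $\{0,\dots,N-1\}$. Each player's actions depend only on her label, the seed, her private randomness and her own past observations. The case $N=1$ means no shared randomness, and $N=\infty$ allows an arbitrary shared random variable.

**Definition 2 (Collision-free strategy).** A strategy is collision-free if, for every $p$, the probability that any collision occurs in the $T$ rounds is at most $1/T$.

Let $R^*(T,N)$ be the infimum of $\sup_pR_T(p)$ over collision-free $N$-seed strategies.

## 3 Collision-Free Algorithms with a Short Seed

We first describe how a player turns an estimate into an action. We then give the schedule of parameters and the resulting guarantees.

### 3.1 Assignment Rule

An *assignment* is an injective map $F:[m]\to[K]$ from roles to arms. Two assignments $F,F'$ are *compatible* if $F(i)=F'(i')$ implies $i=i'$. Players who hold distinct roles and follow pairwise compatible assignments do not collide.

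Fix $W\in(0,1]$ and put $\Delta_j=4^{-j}W$ for $j\ge0$. A round has the following parameters, common to all players:

- an ordering of the arms;
- a threshold $\kappa\in[W,2W]$;
- a closed interval $\Theta\subseteq[1,2]$, possibly a single point, with right endpoint $\theta$;
- a fine tolerance $\xi>0$ and a coarse tolerance $r\ge\xi$.

For an estimate $q\in[0,1]^K$, define
$$\alpha_a(q)=q_a-q_{(m)},\qquad \mu(q)=\min_a\frac{|\alpha_a(q)^+-\kappa|}{\xi},\qquad D_j(q)=\min_a\operatorname{dist}\big(|\alpha_a(q)|,\Delta_j\Theta\big).$$

**Definition 3 (Clear levels).** Level $k\ge0$ is *clear* for $q$ if
$$\mu(q)\ge k+3\qquad\text{and}\qquad D_j(q)\ge2^{k-j+2}r\quad\text{for }j=0,\dots,k.$$
The *depth* $k(q)$ is the largest clear level, or $0$ if no level is clear.

If a level is clear, so are all lower levels. Some arm has $\alpha_a(q)=0$, so $D_k(q)\le\theta\Delta_k$ and the depth is finite.

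**Algorithm 1: Assignment Rule.** The input is an estimate $q$. Remaining ties and choices are resolved by a fixed convention.

1. If $\mu(q)<1$, return the *default assignment*, which gives role $i$ the $i$-th arm in the ordering.
2. Let $A=\{a:\alpha_a(q)>\kappa\}$ and $n=m-|A|\ge1$. Give each arm $a\notin A$ the weight
$$x_a(q)=\max\Big\{[3-\mu(q)]_0^1,\ \Big[3+\frac{\alpha_a(q)+\theta W}{r}\Big]_0^1\Big\}.\tag{1}$$
3. Lay out the arms outside $A$, in order, as consecutive half-open intervals of lengths $x_a$ that fill $[0,\Lambda)$. For $i\in[n]$, pointer $i$ selects the arm whose interval contains $\frac12+(i-1)\Lambda/n$.
4. Attach the $m$ roles to the arms of $A$ and the $n$ pointers. Use a bijection that depends only on $A$ and the ordering, chosen so that the result is compatible with the default assignment when all weights equal $1$. Let $F_0$ be the resulting assignment under the actual weights.
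5. For $j=1,\dots,k(q)$, form an $m$-set $S_j$ from all arms with $\alpha_a(q)>\theta\Delta_j$, followed by the earliest arms with $|\alpha_a(q)|\le\theta\Delta_j$. Obtain $F_j$ from $F_{j-1}$ by keeping each role whose arm lies in $S_j$ and sending the other roles to the remaining arms of $S_j$.
6. Return $F_{k(q)}$.

The rule is well defined. At most $m-1$ arms have $\alpha_a(q)>0$, and at least $m$ have $\alpha_a(q)\ge0$. Hence each $S_j$ exists, and at least $n$ weights equal $1$. The pointers therefore lie in $[0,\Lambda)$, are at least $1$ apart, and select distinct arms. For Step 4, compute the selected arms with unit weights, and give role $i$ to the member of $A$ or the pointer that occupies the $i$-th arm, whenever $i\le m$ and that arm is occupied.

Step 3 is systematic sampling (Madow, 1949). We use it because it tolerates small disagreements about the weights. Uncertainty about a bad arm therefore never forces the default assignment, which can have constant regret.

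The next definition describes the estimation errors that the rule tolerates. Fix a set $Z\supseteq\bigcup_{j\ge0}\Delta_j\Theta$ and let $d_a=\operatorname{dist}(|\alpha_a(p)|,Z)$. Since $\Delta_j\to0$, we have $d_a\le|\alpha_a(p)|$. Put $\eta=1/(64K^2)$.

**Definition 4 (Accurate estimate).** An estimate $q$ is *accurate* if, for every arm $a$,
$$|\alpha_a(q)^+-\alpha_a(p)^+|\le\eta\xi,\qquad|\alpha_a(q)-\alpha_a(p)|\le\eta\max\{r,d_a\}.\tag{2}$$

In particular, $p$ itself is accurate.

**Proposition 1.** *Algorithm 1 maps any two accurate estimates to compatible assignments.*

**Proposition 2.** *If the players have accurate estimates and distinct roles, the regret of the round is at most*
$$m\Big(\mathbb I\{\mu(p)<4\}+4r+64\sum_{k\ge0}\Delta_k\,\mathbb I\{k\text{ is not clear for }p\}\Big).$$

### 3.2 Sweeping Algorithm

Let $\lambda=\log(2KT)$. If $T<\max\{\lambda,Km\}$, the players stay on fixed distinct arms. Otherwise set
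$$\varepsilon=\sqrt{\lambda/T},\qquad\rho=\max\{\varepsilon,\varepsilon^{3/4}N^{-1/4}\},\qquad W=\varepsilon/\rho,\qquad\ell_*=\lceil\log_2(\lambda/\rho^2)\rceil,$$
$$\xi_\ell=\frac3\eta\sqrt{\frac{\lambda}{2^\ell}},\qquad r_\ell=\xi_{\min\{\ell,\ell_*\}}.$$
Thus $\rho T=\Phi(\lambda)$. When $N=\infty$, the players use a finite seed with at least $1/\varepsilon$ values.

**Algorithm 2: Sweeping Strategy for Player $X$.** Let $\Theta_s=[1+s/N,\ 1+(s+1)/N]$. For epochs $\ell=0,1,\dots$, until the horizon is reached:

1. Let $q$ be the vector of the player's empirical means, with $q_a=0$ for unsampled arms. Keep $q$ fixed during the epoch, and use the tolerances $\xi_\ell$ and $r_\ell$.
2. Play one round for each triple $(u,b,v)\in\{0,\dots,2^\ell-1\}\times[K]\times[m]$, in lexicographic order:
   - Order the arms cyclically, starting from $b$, and set $\kappa=W(1+u2^{-\ell})$.
   - If $\ell<\ell_*$ (an *exploration epoch*), set $\Theta=\Theta_s$.
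   - If $\ell\ge\ell_*$ (a *sweeping epoch*), set $\Theta=\{1+(s+u2^{-\ell})/N\}$.
   - Run Algorithm 1 on $q$ and play the arm of role $X+v$, taken modulo $m$.

During exploration, an arm whose gap lies in $\Delta_j\Theta_s$ prevents level $j$ from being clear, and so it continues to be sampled. This prepares the players for every boundary position that they will later use.

### 3.3 Collision Guarantee and Regret Analysis

**Proposition 3.** *There is an event of probability at least $1-1/T$ on which, for every seed $s$, all estimates used by Algorithm 2 are accurate with $Z=\bigcup_j\Delta_j\Theta_s$.*

**Theorem 1 (Upper Bound).** *For all $K>m\ge2$, $T$ and $N$, Algorithm 2 is collision-free and satisfies*
$$\sup_pR_T(p)\lesssim m^{3/2}K^{7/2}\,\Phi(\log(2KT)).$$
*It uses no private randomness, and it is deterministic when $N=1$.*

The rate balances three costs. Ignoring factors of $K$, ambiguity at the threshold $\kappa$ costs $T\varepsilon/W$. Ambiguity at the other boundaries costs $Tr$, where $r$ is the final coarse tolerance. Learning a bad arm to accuracy $r$ costs up to $W\lambda/r^2$, but this is needed only with probability about $1/N$. The three costs agree when $r^4=\varepsilon^3/N$.

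The third cost is absent in the full-information model, where each player observes her own independent sample of every arm in every round.

**Proposition 4.** *Under full information, a deterministic collision-free strategy has regret $O(m^{3/2}K^{7/2}\sqrt{T\log(2KT)})$.*

## 4 Price of Shared Randomness and Optimality Analysis

Under bandit feedback, no strategy improves on this balance.

**Theorem 2 (Lower Bound).** *For every $m\ge2$ there is $T_0(m)$ such that, for all $K>m$, $T\ge T_0(m)$ and $N\in\{1,2,\dots,\infty\}$,*
$$R^*(T,N)\gtrsim m^{-3/2}\,\Phi(\log T).$$

Theorems 1 and 2 together determine the minimax regret.

**Corollary 1.** *For fixed $K>m\ge2$, uniformly in $N$ as $T\to\infty$,*
$$R^*(T,N)=\Theta\Big(\sqrt{T\log T}+T^{5/8}(\log T)^{3/8}N^{-1/4}\Big).$$
*In particular, $R^*(T,N)=O(\sqrt{T\log T})$ if and only if $N=\Omega(\sqrt{T/\log T})$.*

The polynomial loss does not depend on forbidding collisions outright. In the model with *undetectable collisions* (Liu and Sellke, 2022), colliding players receive zero, but each observes an independent sample of the arm. Collisions are permitted there, although they carry no information.

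**Theorem 3 (Undetectable Collisions).** *For every $m\ge2$ there is $c(m)>0$ such that, with undetectable collisions and $K>m$, every $N$-seed strategy satisfies $\sup_pR_T(p)\ge c(m)\,\Phi(1)$.*

Theorem 1 also applies in this model, so its minimax regret is determined up to logarithmic factors.

## 5 Conclusions and Discussion

For any fixed numbers of players and arms, we have determined the collision-free minimax regret as a function of the horizon and the seed length. The exponent of $T$ falls from $5/8$ with no seed to $1/2$ with about $\frac12\log_2T$ shared bits. Moving the boundaries spreads the cost of ambiguity as well as randomizing them does. The seed is valuable because it also spares the players, on most runs, from measuring bad arms precisely.

Our bounds differ by a polynomial in $m$ and $K$, and we do not determine the optimal dependence on these parameters. With undetectable collisions, the exact logarithmic factors also remain open.

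## References

Acharya, J., Canonne, C., Han, Y., Sun, Z., and Tyagi, H. (2020). Domain compression and its application to randomness-optimal distributed goodness-of-fit. *COLT*.

Anandkumar, A., Michael, N., Tang, A. K., and Swami, A. (2011). Distributed algorithms for learning and cognitive medium access with logarithmic regret. *IEEE Journal on Selected Areas in Communications*.

Boursier, E. and Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.

Bubeck, S. and Budzinski, T. (2020). Coordination without communication: Optimal regret in two players multi-armed bandits. *COLT*. arXiv:2002.07596.

Bubeck, S., Budzinski, T., and Sellke, M. (2021). Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*. arXiv:2011.03896.

Dixon, P., Pavan, A., Vander Woude, J., and Vinodchandran, N. V. (2023). List and certificate complexities in replicable learning. *NeurIPS*.

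Gan, C. (2026). Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688.

Huang, W., Combes, R., and Trinh, C. (2022). Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Liu, A. and Sellke, M. (2022). The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*. arXiv:2202.09653.

Liu, K. and Zhao, Q. (2010). Distributed learning in multi-armed bandit with multiple players. *IEEE Transactions on Signal Processing*.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*.

Newman, I. (1991). Private vs. common random bits in communication complexity. *Information Processing Letters*.

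Pacchiano, A., Bartlett, P., and Jordan, M. I. (2023). An instance-dependent analysis for the cooperative multi-player multi-armed bandit. *ALT*. arXiv:2111.04873.

Zhang, Q. and Wang, W. (2026). Attack-resistant uniform fairness for linear and smooth contextual bandits. arXiv:2602.04125.

---

# Supplemental Material

## A Technical Proofs

Section A.1 proves the upper bounds, Section A.2 the lower bounds, and Section A.3 the supporting lemmas.

### A.1 Proofs in Section 3

#### A.1.1 Supporting Lemmas

**Lemma 1.** *Let $x,x'$ be weight vectors with entries in $[0,1]$ on the same ordered arms, each with at least $n$ entries equal to $1$. If $\|x-x'\|_1\le1/(8n)$ and $i\ne i'$, then pointer $i$ under $x$ and pointer $i'$ under $x'$ select different arms.*

**Lemma 2.** *Let $q,q'$ be accurate.*

*(i) $|\mu(q)-\mu(q')|\le2\eta$. If $\mu(q)\ge1$, then $q$ and $p$ define the same set $A$.*

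*(ii) $|x_a(q)-x_a(q')|\le8\eta$ for every arm $a$.*

*(iii) Suppose level $k$ is clear for $q$. For all $j\le k$ and all $a$, the numbers $\alpha_a(q)$ and $\alpha_a(q')$ lie strictly on the same side of $\theta\Delta_j$, and strictly on the same side of $-\theta\Delta_j$. If $k\ge1$, then level $k-1$ is clear for $q'$.*

**Lemma 3.** *Let $q$ be any estimate, and let arm $b$ be first in the ordering. Suppose that $\alpha_b(q)\ge-2r$, or that $\operatorname{dist}(|\alpha_b(q)|,\Delta_j\Theta)<2r$ for some $j$. Then Algorithm 1 assigns some role to $b$.*

**Lemma 4.** *Fix an epoch $\ell$, and let $s$ and $u$ be independent and uniform. Put $\omega=1/N$ in an exploration epoch and $\omega=2^{-\ell}$ in a sweeping epoch. Then*
$$\mathbb P(\mu(p)<z)\le\frac{3Kz\xi_\ell}{W}\quad(z\ge1),\qquad\sum_{j\ge0}\Delta_j\,\mathbb P(D_j(p)<z)\le K(7z+4\omega W)\quad(z>0).$$

#### A.1.2 Proof of Proposition 1

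Let $q,q'$ be accurate. Suppose first that one of them, say $q$, has $\mu(q)<1$. Then $q$ yields the default assignment, and $\mu(q')<2$ by Lemma 2(i). So either $q'$ also yields the default assignment, or it has unit weights and depth $0$. In the second case, Step 4 gives compatibility.

Now suppose that $\mu(q),\mu(q')\ge1$. By Lemma 2(i), both estimates have the same set $A$, and hence attach the same roles to the arms of $A$ and to the pointers. If both depths are $0$, Lemma 2(ii) gives $\|x(q)-x(q')\|_1\le8K\eta\le1/(8n)$, and Lemma 1 gives compatibility.

Otherwise, assume that $k:=k(q)\ge\max\{1,k(q')\}$. By Lemma 2(iii), level $k-1$ is clear for $q'$, so level $0$ is clear for both estimates. For both, (1) then reduces to $x_a=\mathbb I\{\alpha_a>-\theta W\}$. By Lemma 2(iii) again, the two estimates define the same weights and the same sets $S_1,\dots,S_k$. They therefore define the same $F_0,\dots,F_k$. One output is $F_k$, and the other is $F_k$ or $F_{k-1}$. An arm used by both $F_{k-1}$ and $F_k$ keeps its role in Step 5, so the outputs are compatible. $\square$

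#### A.1.3 Proof of Proposition 2

By Proposition 1, the players occupy $m$ distinct arms. Suppose that every arm with $\alpha_a(p)>U$ is occupied and every occupied arm has $\alpha_a(p)\ge-V$, where $U,V\ge0$. Pairing the missed optimal arms with the other occupied arms shows that
$$\text{the regret of the round is at most }m(U+V).\tag{3}$$

The claim is trivial if $\mu(p)<4$, so assume $\mu(p)\ge4$. Every player then has $\mu(q)\ge3$ and the true set $A$. By Lemma 2(iii) with $q'=p$, every set $S_j$ that she uses is also the one defined by $p$.

Since $\kappa>\theta\Delta_1$, each arm of $A$ keeps the same role at every depth. It is therefore occupied by the player who holds that role, and we may take $U=2W$. A player at positive depth uses an arm with $\alpha_a(p)\ge-2\Delta_1$. A player at depth $0$ uses an arm of $A$ or an arm of positive weight, so $\alpha_a(q)>-2W-3r$. By (2) and $d_a\le|\alpha_a(p)|$, this implies $\alpha_a(p)\ge-3W-4r$. Thus (3) bounds the regret by $m(5W+4r)$.

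Let $k_*$ be the smallest level that is not clear for $p$. If $k_*\le1$, then $5W\le20\Delta_{k_*}$ and the claim follows.

If $k_*\ge2$, then level $k=k_*-2$ is clear for every player by Lemma 2(iii). As in the proof of Proposition 1, all players compute the same $F_k$. An arm with $\alpha_a(p)>2\Delta_k$ is used by $F_k$ and keeps its role at all greater depths, so it is occupied. Every occupied arm has $\alpha_a(p)\ge-2\Delta_k$. By (3), the regret is at most $4m\Delta_k=64m\Delta_{k_*}$. $\square$

#### A.1.4 Proof of Proposition 3

Give each player–arm pair its own i.i.d. sequence of rewards, to be read whenever that player pulls that arm alone. Let $\mathcal E$ be the event that, for every pair and every $\nu\le T$, the mean of the first $\nu$ entries is within $\sqrt{\lambda/\nu}$ of its expectation. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2mKTe^{-2\lambda}\le1/T$. Work on $\mathcal E$ and fix the seed.

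Let $g_b=(p_{(m)}-p_b)^+$. For a player with $\nu$ samples of arm $b$, let $w_b=\min\{1,\sqrt{\lambda/\nu}\}$, with $w_b=1$ if $\nu=0$. Before the first collision, $|q_b-p_b|\le w_b$, and $w_b$ never increases. We prove by induction that, at the start of epoch $\ell$, no collision has occurred and every player satisfies
$$w_b\le\tfrac\eta2\max\{\xi_\ell,g_b\}\quad\text{and}\quad w_b\le\tfrac\eta2\max\{r_\ell,d_b\}\qquad\text{for all }b.\tag{4}$$
This holds for $\ell=0$ because $\eta\xi_0/2\ge1$.

**Step 1. Accuracy in epoch $\ell$.** By (4), the $m$ best arms have $q_b\ge p_{(m)}-\eta\xi_\ell/2$. Every arm with $p_b\le p_{(m)}$ has $q_b\le p_{(m)}+\eta\xi_\ell/2$. Hence $|q_{(m)}-p_{(m)}|\le\eta\xi_\ell/2$. Since $\xi_\ell\le r_\ell$,
$$|\alpha_b(q)-\alpha_b(p)|\le\eta\min\big\{\max\{\xi_\ell,g_b\},\ \max\{r_\ell,d_b\}\big\}.\tag{5}$$
This gives the second condition in (2), and it gives the first when $g_b\le\xi_\ell$. When $g_b>\xi_\ell$, both $\alpha_b(q)$ and $\alpha_b(p)$ are negative, so the first condition holds as well. All estimates are therefore accurate, and by Proposition 1 the epoch has no collision.

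**Step 2. Arms that are sampled.** Fix a player. Call arm $b$ *live* if $\alpha_b(q)\ge-2r_\ell$, or if $\ell<\ell_*$ and $\operatorname{dist}(|\alpha_b(q)|,Z)<2r_\ell$. By Lemma 3, for each $u$ her assignment uses a live arm $b$ when $b$ is first in the ordering. She holds the corresponding role for one value of $v$. She thus pulls $b$ at least $2^\ell$ times in a complete epoch, after which
$$w_b\le\sqrt{\lambda/2^\ell}\le\eta\xi_{\ell+1}/2.$$
Both parts of (4) follow for epoch $\ell+1$.

**Step 3. The remaining arms.** If $b$ is not live, then $\alpha_b(q)<-2\xi_\ell$, and (5) forces $g_b\ge\xi_\ell$. Hence $w_b\le\eta g_b/2$, and the first part of (4) persists.

If $\ell\ge\ell_*$, the second part persists because $r_{\ell+1}=r_\ell$. If $\ell<\ell_*$, then $\operatorname{dist}(|\alpha_b(q)|,Z)\ge2r_\ell$, and (5) forces $d_b\ge r_\ell$. Hence $w_b\le\eta d_b/2$, and the second part persists. $\square$

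#### A.1.5 Proof of Theorem 1

If $T<\max\{\lambda,Km\}$, there are no collisions and the trivial bound $mT$ suffices. Otherwise, Propositions 1 and 3 show that the strategy is collision-free. The event $\mathcal E^c$ contributes at most $m$ to the regret.

On $\mathcal E$, we average the bound of Proposition 2 over the seed and over the rounds of a complete epoch $\ell$. By Lemma 4, with the substitution $i=k-j$,
$$\begin{aligned}
\sum_{k\ge0}\Delta_k\,\mathbb P(k\text{ is not clear for }p)
&\le\sum_{k\ge0}\Delta_k\,\mathbb P(\mu(p)<k+3)+\sum_{i\ge0}4^{-i}\sum_{j\ge0}\Delta_j\,\mathbb P\big(D_j(p)<2^{i+2}r_\ell\big)\\
&\le K(14\xi_\ell+56r_\ell+6\omega W).
\end{aligned}$$
Lemma 4 also gives $\mathbb P(\mu(p)<4)\le12K\xi_\ell/W$. We have $W\le1$, $2^{-\ell}\le\xi_\ell$ and $r_\ell\le\xi_\ell+3\rho/\eta$. So the average bound per round is
$$\lesssim mK\Big(\frac{\xi_\ell}{W}+\frac\rho\eta+\frac WN\,\mathbb I\{\ell<\ell_*\}\Big).\tag{6}$$

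The bound of Proposition 2 is nonnegative, so we may treat the last epoch as complete. The epoch lengths $Km2^\ell$ then sum to at most $4T$, and $\sum_\ell Km2^\ell\xi_\ell\lesssim\eta^{-1}\sqrt{Km\lambda T}$. The exploration epochs contain at most $2Km\lambda/\rho^2$ rounds. Therefore
$$R_T(p)\lesssim m+mK\Big(\frac{\sqrt{Km\lambda T}}{\eta W}+\frac{\rho T}{\eta}+\frac{Km\lambda W}{N\rho^2}\Big).$$
By the choice of parameters,
$$\frac{\sqrt{\lambda T}}W=\rho T,\qquad\frac{\lambda W}{N\rho^2}=\frac{T\varepsilon^3}{N\rho^3}\le\rho T.$$
Substituting $\eta^{-1}=64K^2$ completes the proof. $\square$

#### A.1.6 Proof of Proposition 4

Run Algorithm 2 with $N=1$, $W=1$, $r_\ell=\xi_\ell$, and sweeping epochs only. Each player observes every arm at least $2^\ell$ times in epoch $\ell$. Hence, on the corresponding Hoeffding event, $w_b\le\eta\xi_\ell/2$ at the start of every epoch, and (4) holds. All estimates are accurate, so there are no collisions. The calculation leading to (6) now gives $O(mK\xi_\ell)$ per round. Summing over the epochs proves the claim. $\square$

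### A.2 Proofs in Section 4

We prove Theorems 2 and 3 together. Take $L=\log T$ for Theorem 2 and $L=1$ for Theorem 3. In this section, put
$$\varepsilon=\sqrt{L/T},\qquad\rho=\max\{\varepsilon,\varepsilon^{3/4}N^{-1/4}\},\qquad\gamma=\frac{\varepsilon}{4\rho}\le\frac14,\qquad\beta=\frac1{8m}.$$
Then $\rho T=\Phi(L)$.

We analyze the strategy with undetectable collisions. For Theorem 2, this experiment can be coupled with the actual one until the first collision. The collision probabilities then agree, and the regrets differ by at most $mT\cdot T^{-1}=m$.

With undetectable collisions, the players' trajectories are independent given the seed. Let $Q^X_{p,s}$ be the law of the trajectory of player $X$ on instance $p$ with seed $s$. Let $\bar R$ be the worst-case regret in this experiment. We may assume $\bar R\le\rho T$, since otherwise both theorems hold.

**Step 1. A closed chain of instances.** Arms $1,2,3$ are *active*. Of the others, $m-2$ have mean $1$ and $K-m-1$ have mean $0$. For each ordering $(a,b,c)$ of the active arms, define a path $\Gamma_{ab}$ on which $p_a=\frac12+\gamma$. It has two legs:

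- On the first leg, $p_b=\frac12$ and $p_c=\frac12-y$, where $y$ increases from $0$ to $\frac14$.
- On the second leg, $p_c=\frac14$, and $p_b$ increases from $\frac12$ to $\frac12+\gamma$.

The paths $\Gamma_{ab}$ and $\Gamma_{ac}$ have the same starting point. The paths $\Gamma_{ab}$ and $\Gamma_{ba}$ have the same endpoint.

Let $G(p)$ be the difference between the largest and smallest active means. Call an arm *essential* for $p$ if it has mean $1$ or attains the largest active mean. Since $p_{(m+1)}$ is the smallest active mean, leaving an essential arm empty costs at least $G(p)$.

We discretize the six paths into a finite set $\mathcal P$ that includes the ends of all legs and has two properties. First, whenever $p'$ immediately follows $p$ on a path,
$$\mathrm{KL}\big(Q^X_{p',s}\,\|\,Q^X_{p,s}\big)\le\beta L\qquad\text{for all }X\text{ and }s.\tag{7}$$
Second,
$$\sum_{p\in\mathcal P}\frac1{G(p)}\lesssim\frac{\sqrt m}{\rho},\qquad|\mathcal P|\lesssim\frac{\sqrt m}{\varepsilon}.\tag{8}$$

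Consecutive instances differ in one arm. By the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), the left side of (7) equals the expected number of pulls of that arm by $X$ under $(p',s)$, times the Bernoulli divergence between its two means. For means in $[\frac14,\frac34]$, this Bernoulli divergence is at most $6$ times their squared difference.

Divide each second leg into $n_2=\lceil\gamma\sqrt{6/\beta}/\varepsilon\rceil\lesssim\sqrt m/\rho$ equal steps. There are at most $T$ pulls, so (7) holds. On this leg $G\ge\frac14$, so its contribution obeys (8).

If $N\varepsilon>1$, then $\rho=\varepsilon$ and $\gamma=\frac14$. We divide the first leg in the same way, and (7) and (8) follow as before. This case includes $N=\infty$.

If $N\varepsilon\le1$, then $N\rho^4=\varepsilon^3$. Put $n_1=\lceil\sqrt{6N\rho/\beta}/\varepsilon\rceil$ and $h=1/(2n_1)$, and use the points $y_k=(kh)^2$ for $k=0,\dots,n_1$. At the point $y_{k+1}$, every pull of arm $c$ costs at least $y_{k+1}$. Regret is nonnegative and the seed is uniform, so the regret conditional on any seed is at most $N\bar R\le N\rho T$. The expected number of pulls of $c$ is thus at most $N\rho T/y_{k+1}$ for every seed. Since $(y_{k+1}-y_k)^2\le4h^2y_{k+1}$, the divergence is at most $24h^2N\rho T\le\beta L$. This proves (7).

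For (8), note that $G=\gamma+y$ on this leg, and
$$\sum_{k\ge0}\frac1{\gamma+k^2h^2}\le\frac1\gamma+\frac{\pi n_1}{\sqrt\gamma}\lesssim\frac\rho\varepsilon+\frac{\rho\sqrt{mN}}{\varepsilon^{3/2}}\lesssim\frac{\sqrt m}\rho.$$
The last inequality uses $\rho^2\le\varepsilon$ and $\sqrt N\rho^2=\varepsilon^{3/2}$. Finally, $N\rho=(N\varepsilon)^{3/4}\le1$ gives $n_1\lesssim\sqrt m/\varepsilon$.

**Step 2. The obstruction.** Fix a seed $s$ and a round $t$. All probabilities in this step are conditional on $s$ and refer to round $t$. We use three terms:

- Player $X$ *holds* arm $a$ at $p$ if she plays it with probability at least $1/(2m)$ under $p$.
- An instance is *deficient* if one of its essential arms is empty with probability greater than $1/(4m)$.
- A *conflict* is a pair $p,p'\in\mathcal P$, where $p'$ equals or immediately follows $p$, such that some arm is held by one player at $p$ and by a different player at $p'$.

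We claim that $\mathcal P$ contains a deficient instance or a conflict. Suppose it contains neither. Then every essential arm has exactly one holder, who plays it with probability at least
$$1-\frac1{4m}-\frac{m-1}{2m}>\frac12.$$
Distinct essential arms of the same instance therefore have distinct holders. Moreover, the holder of an arm does not change along a path on which that arm is essential.

The arms of mean $1$ are essential on the whole chain, so they occupy the same $m-2$ players throughout. Active arm $a$ is essential on $\Gamma_{ab}\cup\Gamma_{ac}$. It has a single holder $X_a$ there, who must be one of the two remaining players. At the common endpoint of $\Gamma_{ab}$ and $\Gamma_{ba}$, both $a$ and $b$ are essential, so $X_a\ne X_b$. Thus $X_1,X_2,X_3$ are three distinct members of a set of two players. This contradiction proves the claim.

**Step 3. Conflicts cause collisions.** Suppose $X$ holds arm $a$ at $p$ and $Y\ne X$ holds it at $p'$, where $p'$ equals or immediately follows $p$. Let $z$ be the probability that $Y$ plays $a$ in round $t$ under $(p,s)$. The Bernoulli divergence satisfies $\mathrm{kl}(x,z)\ge x\log(1/z)-\log2$. Data processing and (7) then give
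$$\frac1{2m}\log\frac1z-\log2\le\beta L,\qquad\text{that is,}\qquad z\ge4^{-m}e^{-L/4}.$$
By independence, under $(p,s)$ the two players collide in round $t$ with probability at least
$$\frac{4^{-m}e^{-L/4}}{2m}.\tag{9}$$

**Step 4. Proof of Theorem 2.** Let $\delta_s(p)$ be the probability of any collision under $(p,s)$. Then $\mathbb E_s\sum_{p\in\mathcal P}\delta_s(p)\le|\mathcal P|/T$. By Markov's inequality and (8), with probability at least $\frac12$ the seed satisfies
$$\max_{p\in\mathcal P}\delta_s(p)\le2|\mathcal P|/T\lesssim\sqrt{m/T}.$$
For $T\ge T_0(m)$, this is smaller than (9), which equals $4^{-m}T^{-1/4}/(2m)$. Such a seed has no conflict in any round. By Step 2, it has a deficient instance in every round.

Let $R_{t,s}(p)$ be the expected regret of round $t$ under $(p,s)$. A deficient instance has $R_{t,s}(p)\ge G(p)/(4m)$. Summing over rounds and averaging over seeds gives
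$$\bar R\sum_{p\in\mathcal P}\frac1{G(p)}\ \ge\ \mathbb E_s\sum_{t=1}^T\sum_{p\in\mathcal P}\frac{R_{t,s}(p)}{G(p)}\ \ge\ \frac T{8m}.\tag{10}$$
By (8), $\bar R\gtrsim m^{-3/2}\rho T$. The actual worst-case regret is at least $\bar R-m$. Since $\rho T\ge\sqrt T$, enlarging $T_0(m)$ completes the proof. $\square$

**Step 5. Proof of Theorem 3.** Now $L=1$. On $\mathcal P$, a collision costs at least $2p_{(m)}\ge1\ge G(p)$. By Steps 2 and 3, for every seed and round some $p\in\mathcal P$ satisfies
$$\frac{R_{t,s}(p)}{G(p)}\ge\frac{4^{-m}e^{-1/4}}{2m}.$$
Summing as in (10) and applying (8) gives $\bar R\ge c(m)\rho T$. $\square$

### A.3 Proofs of the Supporting Lemmas

#### A.3.1 Proof of Lemma 1

Let $\zeta=\|x-x'\|_1$, and let $y_k,y'_k$ be the pointer positions under $x$ and $x'$. Corresponding interval endpoints differ by at most $\zeta$, and so do corresponding pointers.

Suppose that pointer $i$ under $x$ and pointer $i'$ under $x'$ select the same arm. By symmetry, assume $i<i'$. Intervals have length at most $1$, so $y'_{i'}-y_i<1+\zeta$. On the other hand, $y'_{i'}-y_i\ge\Lambda/n-\zeta$, where $\Lambda=\sum_ax_a$. Hence
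$$\sigma:=\Lambda-n<2n\zeta\le\tfrac14.$$

It follows that $x$ has exactly $n$ arms of unit weight, say $b_1,\dots,b_n$ in order, and that its other weights sum to $\sigma$. Under both $x$ and $x'$, the interval of $b_k$ contains $[k-1+\sigma+\zeta,\ k-\zeta)$. Both $y_k$ and $y'_k$ lie in $[k-\frac12,\ k-\frac12+\sigma+\zeta]$. Since $\sigma+2\zeta<\frac12$, pointer $k$ selects $b_k$ under both weight vectors. This contradicts $i\ne i'$. $\square$

#### A.3.2 Proof of Lemma 2

(i) The first condition in (2) gives $|\mu(q)-\mu(p)|\le\eta$, and likewise for $q'$. If $\mu(q)\ge1$, each $\alpha_a(q)^+$ is at least $\xi$ away from $\kappa$. So $\alpha_a(p)^+$ lies on the same side of $\kappa$.

(ii) By (i), the first terms in (1) differ by at most $2\eta$. We compare the second term for an accurate estimate with its value at $p$. If $d_a\le4r$, they differ by at most $4\eta$. If $d_a>4r$, then $|\alpha_a(p)+\theta W|\ge d_a$. The estimate of $\alpha_a$ then lies on the same side of $-\theta W$, at distance at least $(1-\eta)d_a>3r$, so the two values are equal. The triangle inequality gives the claim.

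(iii) Fix $a$ and $j\le k$. Let $z(\cdot)=\operatorname{dist}(|\alpha_a(\cdot)|,\Delta_j\Theta)$, and note that $z(p)\ge d_a$. By (2), an accurate estimate of $\alpha_a$ has error at most $\eta\max\{r,z(p)\}$. Since $z(q)\ge4r$, this forces $z(p)\ge r$. Both errors are therefore at most $\eta z(p)$.

The distance from $\alpha_a(p)$ to each of $\pm\theta\Delta_j$ is at least $z(p)$, which proves the statement about sides. Moreover,
$$z(q')\ge\frac{1-\eta}{1+\eta}\,z(q)\ge\frac{z(q)}2.$$
Thus $D_j(q')\ge2^{k-j+1}r$ for all $j\le k$. By (i), $\mu(q')\ge k+2$. Hence level $k-1$ is clear for $q'$ when $k\ge1$. $\square$

#### A.3.3 Proof of Lemma 3

The default assignment uses the first arm, so assume $\mu(q)\ge1$. Either hypothesis gives $\alpha_b(q)\ge-\theta W-2r$. Hence either $b\in A$, or $x_b=1$ and the first pointer selects $b$. This settles depth $0$.

At depth $k\ge1$, we have $4r\le D_k(q)\le\theta\Delta_k$. Under the second hypothesis $j>k$, because $D_j(q)\ge4r$ for $j\le k$. Under either hypothesis, then,
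$$\alpha_b(q)\ge-\theta\Delta_k/4-2r>-\theta\Delta_k.$$
At most $m-1$ arms have $\alpha_a(q)>\theta\Delta_k$, and $b$ is first in the ordering. Thus $b\in S_k$. $\square$

#### A.3.4 Proof of Lemma 4

The threshold $\kappa$ is uniform on $2^\ell$ points with spacing $W2^{-\ell}$. A union bound over the arms gives
$$\mathbb P(\mu(p)<z)\le K\big(2z\xi_\ell/W+2^{-\ell}\big).$$
The first claim follows from $2^{-\ell}\le\xi_\ell$, $W\le1$ and $z\ge1$.

For the second claim, fix an arm and let $y=|\alpha_a(p)|$. In an exploration epoch, $\Theta$ is uniform among $N$ consecutive intervals of length $1/N$. In a sweeping epoch, it is a uniform point of a grid with $N2^\ell$ points and spacing $2^{-\ell}/N$. In both cases,
$$\mathbb P\big(\operatorname{dist}(y,\Delta_j\Theta)<z\big)\le2z/\Delta_j+2\omega.$$

The levels with $\Delta_j\le2z$ contribute at most $3z$ to the sum, by bounding each probability by $1$. If $\Delta_j>2z$, the probability vanishes unless $y\in(\Delta_j/2,\ 5\Delta_j/2)$. This happens for at most two levels, and each contributes at most $2z+2\omega W$. Summing over the $K$ arms proves the claim. $\square$
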